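\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\rmd{\mathrm d}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cK{\mathcal K}
\def\cR{\mathcal R}
\def\bH{\mathbf H}
\def\bnu{\boldsymbol\nu}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Oblique and anisotropic power lattices]
{Gabor Phase Retrieval on Oblique and Anisotropic Power Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

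\begin{abstract}
We determine which power lattices $A(\mathbb Z^\nu)^{2d}$ do Gabor phase
retrieval on $L^2(\mathbb R^d)$, for every invertible matrix $A$, every
$\nu>0$ and every $d$. Chen, Lu and Sun had settled the case of diagonal
$A$. For $\nu\ne1/2$, uniqueness holds exactly when $\nu<1$. For
$\nu=1/2$, it fails exactly when there is a nonzero integer diagonal
matrix $K$ for which $A^{-T}KA^{-1}$ has norm less than one and
anticommutes with the standard symplectic matrix. In the plane we also
classify the lattices $A(\mathbb Z^\mu\times\mathbb Z^\nu)$ for all
exponents off the curve $1/\mu+1/\nu=2$, and we show that both behaviors
occur on this curve. For $\nu<1$, we describe all pairs of entire
functions of finite quadratic type whose moduli agree at the lattice
points in a given open cone. For $\nu\ne1/2,1$, such samples determine
every entire function of order less than $2/\nu$ up to a global phase.
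The proofs rest on a dimension estimate for spaces of entire functions
whose values at each sampling point lie on one real line.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper asks whether a signal is determined by its spectrogram on a
given power lattice. We answer the question for an arbitrary generating
matrix in every dimension. In the plane we also allow different exponents
in the two lattice directions. At the square-root scale we identify all
pairs of signals that the samples fail to distinguish.

The Gabor transform of $f\in L^2(\R^d)$ is
\[
 V_\varphi f(t,\omega)=\int_{\R^d}f(u)\varphi(u-t)e^{-2\pi iu\cdot\omega}
 \,\rmd u,\qquad \varphi(u)=e^{-\pi|u|^2}.
\]
Write $f\sim g$ if $f=cg$ for a constant $c$ with $|c|=1$. A set
$\Gamma\subset\R^{2d}$ \emph{does Gabor phase retrieval} if any
$f,g\in L^2(\R^d)$ with $|V_\varphi f|=|V_\varphi g|$ on $\Gamma$ satisfy
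$f\sim g$. Ordinary lattices never have this property
\cite{AW2022,GL2022}. For $\nu>0$, put
\[
 \Z^\nu=\{\pm m^\nu:\ m=0,1,2,\ldots\}.
\]
Grohs and Liehr \cite{GL2025} introduced the square-root lattices
$A(\Z^{1/2})^{2d}$, $A\in GL_{2d}(\R)$, and proved uniqueness when $A$ is
diagonal with small entries.

Chen, Lu and Sun \cite[Theorems~1.1 and~1.3]{CLS} solved the problem for
diagonal matrices. They proved that $a\Z^\nu\times b\Z^\nu$ does Gabor
phase retrieval if $\nu<1$ and $\nu\ne1/2$, and does not if $\nu\ge1$.
For $\nu=1/2$ it fails exactly when $(a^2,b^2)=(\kappa p,\kappa q)$ with
$\kappa>1$ and coprime positive integers $p,q$. They obtained the result
for diagonal matrices in higher dimensions by treating one time-frequency
plane at a time. That reduction is not available when $A$ couples the
planes.

Our first theorem removes the restriction on $A$. Let
\[
 J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},\qquad
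 S_k=A^{-T}\diag(k_1,\ldots,k_{2d})A^{-1}\quad(k\in\Z^{2d}),
\]
and define the group
\[
 \cK(A)=\{k\in\Z^{2d}:\ S_kJ=-JS_k\}.
\]
The norm of a matrix is its Euclidean operator norm.

\begin{theorem}\label{thm:root}
Let $d\ge1$ and $A\in GL_{2d}(\R)$. Then $A(\Z^{1/2})^{2d}$ does Gabor
phase retrieval if and only if $\|S_k\|\ge1$ for every nonzero
$k\in\cK(A)$.
\end{theorem}

When $d=1$, we always denote by $a,b$ the lengths of the two columns of
$A$ and by $\theta\in(0,\pi)$ the angle between them.

\begin{corollary}\label{cor:root}
Let $\Lambda=A(\Z^{1/2})^{2d}$.
\begin{enumerate}
\item[(i)] For $d=1$, the set $\Lambda$ fails to do Gabor phase retrieval
if and only if
\begin{equation}\label{eq:exception}
 (a^2,b^2)=(\kappa p,\kappa q)\ \text{ with coprime positive integers }
 p,q,\ \text{ and }\ \kappa\sin\theta>1.
\end{equation}
\item[(ii)] Suppose that the columns of $A$ of length at most one,
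together with their images under $J$, span $\R^{2d}$. Then $\Lambda$ does
Gabor phase retrieval.
\end{enumerate}
\end{corollary}

For instance, a planar square-root lattice with $a=b$ gives uniqueness
exactly when $|\det A|\le1$. For the other exponents the matrix plays no
role.

\begin{theorem}\label{thm:power}
Let $d\ge1$, $A\in GL_{2d}(\R)$, $\nu>0$ and $\nu\ne1/2$. Then
$A(\Z^\nu)^{2d}$ does Gabor phase retrieval if and only if $\nu<1$.
\end{theorem}

The condition $\nu<1$ says that the gaps shrink to zero in all lattice
directions. Can shrinking gaps in one direction compensate for growing
gaps in another? In the plane they can, as long as the area of the cells
tends to zero away from the axes. At distance $R$ from the origin this
area is of order $R^{2-1/\mu-1/\nu}$, where $\mu,\nu$ are the two
exponents.

\begin{theorem}\label{thm:mixed}
Let $0<\mu\le\nu$, $A\in GL_2(\R)$ and $\Lambda=A(\Z^\mu\times\Z^\nu)$.
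\begin{enumerate}
\item[(i)] If $\nu\in\Z$ or $1/\mu+1/\nu<2$, then $\Lambda$ does not do
Gabor phase retrieval.
\item[(ii)] If $\nu\notin\Z$ and $1/\mu+1/\nu>2$, then $\Lambda$ fails to
do Gabor phase retrieval if and only if $\mu=1/2$, $2\nu\in\Z$ and
\eqref{eq:exception} holds.
\item[(iii)] If $\nu\notin\Z$ and $1/\mu+1/\nu=2$, there is
$\varepsilon_0=\varepsilon_0(\mu,\theta)>0$ such that $\Lambda$ does Gabor
phase retrieval when $a^{1/\mu}b^{1/\nu}\le\varepsilon_0$. It does not
when $a^{1/\mu}b^{1/\nu}>8/\sin^2\theta$.
\end{enumerate}
\end{theorem}

For $\mu<1/2$, part (ii) also follows from zero counting on each row and
the results on parallel lines in \cite{Wellershoff2024,Liehr2024}. That
argument does not reach a set such as $a\Z^{2/3}\times b\Z^{3/2}$, which
by (ii) gives uniqueness for all $a,b>0$.

Theorems~\ref{thm:root} and~\ref{thm:mixed}(ii) come from a description
of all ambiguities. Put $n=2d$ and identify $(t,\omega)\in\R^{2d}$ with
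$z=t-i\omega\in\C^d$, so that $J$ is multiplication by $i$. For
$k\in\cK(A)$ there is a unique complex quadratic form $H_k$ on $\C^d$
such that
\begin{equation}\label{eq:Hk}
 \Im H_k(Ax)=\pi\sum_{j=1}^nk_jx_j^2,\qquad x\in\R^n;
\end{equation}
see Section~\ref{sec:prelim}. For
$\bnu=(\nu_1,\ldots,\nu_n)\in(0,\infty)^n$, set
\begin{align*}
 \Lambda(A,\bnu)&=A(\Z^{\nu_1}\times\cdots\times\Z^{\nu_n}),\\
 \cK(A,\bnu)&=\{k\in\cK(A):\ k_j=0\text{ whenever }2\nu_j\notin\Z\}.
\end{align*}
We call $\bnu$ \emph{admissible} if all $\nu_j<1$, or if $d=1$,
$1/\nu_1+1/\nu_2>2$ and neither exponent is an integer. A \emph{cone} is
a nonempty open subset of $\C^d$ that is invariant under positive
dilations. An entire function has \emph{finite quadratic type} if it is
bounded by $Ce^{C|z|^2}$ for some $C$.

\begin{theorem}\label{thm:structure}
Let $\bnu$ be admissible, let $\Lambda=\Lambda(A,\bnu)$ and let $\cC$ be
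a cone.
\begin{enumerate}
\item[(i)] Entire functions $F,G$ of finite quadratic type satisfy
$|F|=|G|$ on $\Lambda\cap\cC$ if and only if
\begin{equation}\label{eq:structure}
 F=E\sum_{k\in\cK(A,\bnu)}c_ke^{H_k},\qquad
 G=E\sum_{k\in\cK(A,\bnu)}\overline{c_k}\,e^{H_k},
\end{equation}
where $E$ is entire and only finitely many $c_k\in\C$ are nonzero.
\item[(ii)] The set $\Lambda\cap\cC$ does Gabor phase retrieval if and
only if $\|S_k\|\ge1$ for every nonzero $k\in\cK(A,\bnu)$.
\end{enumerate}
\end{theorem}

This goes beyond \cite{CLS} even for $a\Z^{1/2}\times b\Z^{1/2}$. There
the ambiguities are identified only at the smallest possible growth, and
the critical case $\kappa=1$ is proved with samples in all four quadrants
\cite[Lemma~4.7 and Remark~5.3]{CLS}. By Theorem~\ref{thm:structure}, an
arbitrarily narrow sector suffices.

Away from the exponents $1/2$ and $1$, quadratic growth can be replaced
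by the growth that matches the number of samples. The next result
strengthens \cite[Lemma~5.2]{CLS} and explains the threshold in
Theorem~\ref{thm:power}.

\begin{theorem}\label{thm:order}
Let $\nu>0$, $\nu\ne1/2,1$, let $A\in GL_{2d}(\R)$ and let $\cC$ be a
cone. If $F,G$ are entire functions on $\C^d$ of order less than $2/\nu$
and $|F|=|G|$ on $A(\Z^\nu)^{2d}\cap\cC$, then $F\sim G$. For $d=1$ the
assertion is false for functions of order at most $2/\nu$.
\end{theorem}

Two cases are left open. We do not obtain an exact criterion in
Theorem~\ref{thm:mixed}(iii). For $d\ge2$ we do not classify lattices
whose exponents lie on both sides of $1$.

Other recent work obtains uniqueness from fewer samples by designing the
sampling set or by adding windows. Sets of finite density are constructed
in \cite{GLR2025a} and uniformly discrete sets in \cite{DGLT2026}.
Several windows on an ordinary lattice are treated in
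\cite{GLR2025b,SunZhou2026}. The problem here is different, since both
the window and the set are prescribed.

As in \cite{CLS}, we first pass from $F,G$ to functions $U,V$ for which
$V\overline U$ is real at the nodes. We then depart from the Wronskian
and the subharmonic limits used there. The products $U^{N-j}V^j$ span a
large real space in which any two functions have the same property, and
we bound the dimension of every such space.

Section~\ref{sec:dimension} reduces this bound to a local question about
two functions that both behave like exponentials near one point. The
reduction slides a Gaussian weight, much as paraboloids are slid in the
Alexandrov--Bakelman--Pucci method \cite{CC1995}.
Section~\ref{sec:power} answers the local question when all gaps are
small. It uses the observation from \cite[Section~5]{CLS} that the second
differences of a slowly varying integer-valued phase vanish.
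Section~\ref{sec:rows} answers it when the rows are far apart. There we
divide by a sine, as in Carlson's theorem, and obtain an approximate form
of the reflection argument of \cite{Wellershoff2024,Liehr2024}.

In Section~\ref{sec:root} the dimension bound shows that $V/U$ is
algebraic over the exponentials $e^{H_k}$. This way of proving algebraic
dependence is classical; see Siegel \cite{Siegel1955}. We then show that
$V/U$ is a real rational function of these exponentials, and we decide
when the resulting functions lie in the Fock space.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and proves the nonuniqueness assertions.
We write $B(z,r)$ for an open ball,
$\lambda\cdot w=\sum\lambda_jw_j$, and $g^*(w)=\overline{g(\bar w)}$. For
a holomorphic function, $\nabla$ is the complex gradient. An entire
function $V$ has \emph{$\rho$-type at most $\tau$} if
$\limsup_{|z|\to\infty}|z|^{-\rho}\log|V(z)|\le\tau$.

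\subsection{The Bargmann transform}

The Fock space $\cF^2$ consists of the entire functions on $\C^d$ that
are square integrable with the weight $e^{-\pi|z|^2}$. The Bargmann
transform $\mathcal B$ maps $L^2(\R^d)$ unitarily onto $\cF^2$, and
\[
 |V_\varphi f(t,\omega)|=2^{-d/4}e^{-\pi|z|^2/2}|\mathcal Bf(z)|,
 \qquad z=t-i\omega;
\]
see \cite[Section~3.4]{Groechenig2001}. Hence $\Gamma$ does Gabor phase
retrieval if and only if any $F,G\in\cF^2$ with $|F|=|G|$ on $\Gamma$
satisfy $F\sim G$. The bound $|F(z)|\le\|F\|e^{\pi|z|^2/2}$ and the
density of polynomials give
\begin{equation}\label{eq:fock}
 F(z)=o(e^{\pi|z|^2/2})\quad(|z|\to\infty),\qquad F\in\cF^2.
\end{equation}
Every entire function of $2$-type less than $\pi/2$ belongs to $\cF^2$.

\subsection{Aligned spaces}

If $F=U+iV$ and $G=U-iV$, then $|F|^2-|G|^2=-4\Im(V\overline U)$. Thus,
as in \cite[Lemma~3.8]{CLS},
\begin{equation}\label{eq:UV}
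 |F(z)|=|G(z)|\quad\Longleftrightarrow\quad V(z)\overline{U(z)}\in\R.
\end{equation}
A real vector space $\cE$ of entire functions is \emph{aligned on
$\Gamma$} if $V_1\overline{V_2}$ is real on $\Gamma$ for all
$V_1,V_2\in\cE$. Equivalently, at each point of $\Gamma$ the values of
the members of $\cE$ lie on one real line through $0$. Dimensions of such
spaces are taken over $\R$.

\begin{lemma}\label{lem:powers}
Let $F,G$ have $\rho$-type at most $\tau$. Suppose that $|F|=|G|$ on
$\Gamma$ and $F\not\sim G$. Then for every $N\ge1$ there is a space of
dimension $N+1$, aligned on $\Gamma$, whose members have $\rho$-type at
most $N\tau$.
\end{lemma}

\begin{proof}
If $F,G$ are linearly independent, then $V/U$ is nonconstant, and we take
the real span of $U^{N-j}V^j$, $0\le j\le N$. Otherwise, after
interchanging $F$ and $G$ if necessary, $F\not\equiv0$ and $G=cF$ with
$|c|\ne1$. Then $F$ vanishes on $\Gamma$, and we take the real span of
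$z_1^jF$, $0\le j\le N$.
\end{proof}

\subsection{The quadratic forms $H_k$}

For $z=Ax$ put $\sigma_k(z)=\sum k_jx_j^2$. This is the real quadratic
form with matrix $S_k$. The relation $S_kJ=-JS_k$ means that
$\sigma_k(iz)=-\sigma_k(z)$, that is, $\sigma_k$ is the imaginary part of
a complex quadratic form. This gives \eqref{eq:Hk}. The map
$k\mapsto H_k$ is additive and injective, and
\begin{equation}\label{eq:norm}
 \|H_k\|:=\max_{|z|=1}|H_k(z)|=\pi\|S_k\|.
\end{equation}
If $k\in\cK(A,\bnu)$, then $\sigma_k$ takes integer values on
$\Lambda(A,\bnu)$, so $e^{H_k}$ is real there.

\begin{lemma}\label{lem:basis}
The group $\cK(A,\bnu)$ has a basis $k^1,\ldots,k^r$, $r\ge0$, consisting
of primitive integer vectors with disjoint supports. There are complex
linear coordinates on $\C^d$, divided into blocks $z^0,z^1,\ldots,z^r$
with $z^0$ possibly empty, such that $H_{k^j}$ is a nonzero quadratic
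form in $z^j$ alone.
\end{lemma}

\begin{proof}
Put $\tilde J=A^{-1}JA$ and $K=\diag(k)$. The condition $k\in\cK(A)$
reads $\tilde J^TK\tilde J=-K$. Since $\tilde J^2=-I$, it is equivalent
to
\[
 k_j\tilde J_{jl}=k_l\tilde J_{lj},\qquad 1\le j,l\le n.
\]
Join distinct indices $j,l$ by an edge if
$\tilde J_{jl}\tilde J_{lj}\ne0$. The equation of an edge prescribes a
nonzero ratio between $k_j$ and $k_l$. Each remaining condition in the
definition of $\cK(A,\bnu)$ is void or makes one coordinate vanish. So
the system splits over the components of the graph, and on a component a
solution is determined by any one coordinate. The integer solutions on a
component are therefore zero or the multiples of one primitive vector.

The kernel $N_j$ of $S_{k^j}$ consists of the points $Ax$ for which $x$
vanishes on the support of $k^j$. It is $J$-invariant, hence a complex
subspace, and $H_{k^j}$ is constant on its cosets. Since the supports are
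disjoint, the complex linear map $\C^d\to\bigoplus_j\C^d/N_j$ is onto.
This gives the coordinates.
\end{proof}

\subsection{Nonuniqueness}

In the next lemma, part (i) is the known obstruction for lattices
\cite{AW2022}. Parts (ii) and (iii) adapt
\cite[Lemmas~4.1 and~3.11]{CLS}.

\begin{lemma}\label{lem:negative}
The set $\Lambda=\Lambda(A,\bnu)$ does not do Gabor phase retrieval in
each of the following cases:
\begin{enumerate}
\item[(i)] some $\nu_j$ is an integer;
\item[(ii)] $\|S_k\|<1$ for some nonzero $k\in\cK(A,\bnu)$;
\item[(iii)] $d=1$ and
$\beta:=\limsup_{t\to\infty}t^{-2}\#(\Lambda\cap B(0,t))<1/2$;
\item[(iv)] all $\nu_j>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), choose $\lambda\in\C^d$ with $\Im(\lambda\cdot Ax)=\pi x_j$,
and let $U=1$, $V=e^{\lambda\cdot z}$. In case (ii), let $U=e^{-H_k/2}$
and $V=e^{H_k/2}$. In both cases $U,V$ are linearly independent members
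of $\cF^2$ and $V\overline U$ is real on $\Lambda$. So \eqref{eq:UV}
applies.

In the other two cases we find a nonzero function in $\cF^2$ that
vanishes on $\Lambda$. In case (iii), let $N(t)$ count the nonzero points
of $\Lambda$ in $B(0,t)$. Then
\[
 \log\prod_{\zeta\in\Lambda\setminus\{0\}}
 \Bigl|1-\frac{z^4}{\zeta^4}\Bigr|
 \le\int_0^\infty\frac{4|z|^4N(t)}{t(t^4+|z|^4)}\,\rmd t
 \le(\pi\beta+o(1))|z|^2,
\]
and $z\prod(1-z^4/\zeta^4)$ is the required function.

For (iv), we first show that an $s$-separated set $\Gamma$ lies in the
zero set of a nonzero entire function of $2$-type at most $C/s^2$, where
$C=C(d)$. By scaling it suffices to treat one large value of $s$. Add a
point at distance $s/2$ from $\Gamma$. The normalized reproducing kernels
of $\cF^2$ at $\zeta$ and $\zeta'$ have inner product of modulus
$e^{-\pi|\zeta-\zeta'|^2/2}$. By Schur's test, the kernels at the points
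of the enlarged set form a Riesz sequence. Hence the kernels at $\Gamma$
are not complete, and some nonzero member of $\cF^2$ vanishes on
$\Gamma$.

Now take $1=T_0<T_1<\cdots<T_{n+1}$. For each $Ax\in\Lambda$, one of the
$n+1$ intervals $(T_l,T_{l+1}]$ contains none of the numbers $|x_j|$.
Divide the points belonging to a given $l$ into classes, according to the
indices and values of the coordinates with $|x_j|\le T_l$. The number of
classes is bounded in terms of $T_l$. Each class is separated, with a
constant that tends to infinity with $T_{l+1}$. Choosing the $T_l$
successively, we can make the sum of the types of the corresponding
functions less than $1$. Their product lies in $\cF^2$ and vanishes on
$\Lambda$.
\end{proof}

\section{Localized functions and a dimension estimate}
\label{sec:dimension}

From now on $\Lambda=\Lambda(A,\bnu)$ and $\cC$ is a cone. Changing the
signs of columns of $A$ affects neither $\Lambda$ nor $S_k$. We may
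therefore fix a unit vector $z_*$ and $0<\delta<1/4$ with
\[
 \overline{B(z_*,3\delta)}\subset\cC\cap A\bigl((0,\infty)^n\bigr).
\]
All coordinates $x_j$ are comparable to $R$ on $B(Rz_*,3\delta R)$. We
use two parameters $R,M>0$, always with $M^{-1/2}\le\delta R/2$, and we
put $r_0=M^{-1/2}/20$.

\begin{definition}\label{def:local}
An entire function $V$ is \emph{localized at
$(z,\lambda)\in\C^d\times\C^d$} if $z\in B(Rz_*,2\delta R)$,
$|\lambda|\le MR$, $V(z)\ne0$, and
\[
 V(z+w)=V(z)e^{\lambda\cdot w}g(w),\qquad
 |g(w)|\le2e^{M|w|^2}\quad\text{for }|w|\le\delta R.
\]
\end{definition}

Here $g(0)=1$ and $|g-1|\le1+2e$ on $B(0,M^{-1/2})$. The Schwarz lemma
gives
\begin{equation}\label{eq:schwarz}
 |g(w)-1|\le1/3,\qquad|w|\le r_0.
\end{equation}

The following estimate does not involve the sampling set.

\begin{lemma}\label{lem:dimension}
For $\rho>0$ there is $C_0=C_0(\delta,\rho)\ge1$ with the following
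property. Let $\tau\ge1$, and let $\cE$ be a finite-dimensional real
space of entire functions of $\rho$-type at most $\tau$. Let $R$ be
sufficiently large, and put $M=C_0\tau R^{\rho-2}$. Then each nonzero
$V\in\cE$ is localized at some $(z,\lambda)$. If, for every $z$, the set
\[
 \Sigma_z=\{\lambda:\ \text{some }V\in\cE\text{ is localized at }
 (z,\lambda)\}
\]
is covered by $N$ closed balls of radius $21\sqrt M$, then
\[
 \dim\cE\le C_1N,\qquad C_1=2\cdot840^{2d}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $\zeta\in B(Rz_*,\delta R)$ and $0\ne V\in\cE$.
Normalize $V$ by $\sup_{B(0,1)}|V|=1$, and put
$m(r)=\log\sup_{B(\zeta,r)}|V|$. The normalized functions form a bounded
subset of $\cE$. Hence, for large $R$ and uniformly in $V$ and $\zeta$,
\[
 m(2R)\ge0,\qquad m(4R)\le2\tau(6R)^\rho.
\]
Since $m$ is a convex function of $\log r$,
\[
 m(2R)-m(\delta R/4)\le\frac{\log(8/\delta)}{\log2}\,2\tau(6R)^\rho
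 <M\bigl((\delta R/2)^2-(\delta R/4)^2\bigr)
\]
if $C_0$ is large enough. So the function
\[
 V_\zeta(z)=|V(z)|e^{-M|z-\zeta|^2},\qquad|z-\zeta|\le2\delta R,
\]
attains its maximum only at points of $B(\zeta,\delta R/2)$. We call
these points the peaks of $V$.

Let $\Omega$ be the set of pairs $(\zeta,z)$ such that
$\zeta\in B(Rz_*,\delta R)$, $|z-\zeta|<\delta R$, and
$V_\zeta(z)>\frac12\max V_\zeta$ for some $V\in\cE$. This set is open.
For such $\zeta,z,V$ take $\lambda=2M\overline{(z-\zeta)}$. The function
$g$ in Definition~\ref{def:local} then satisfies
\begin{equation}\label{eq:ratio}
 |g(w)|e^{-M|w|^2}=V_\zeta(z+w)/V_\zeta(z),\qquad|w|\le\delta R.
\end{equation}
Hence $V$ is localized at $(z,\lambda)$. In particular this holds at a
peak.

\textit{Step 2.} Fix $\zeta$. By \eqref{eq:schwarz} and \eqref{eq:ratio},
we have $V_\zeta>\frac12\max V_\zeta$ within distance $r_0$ of a peak of
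$V$. Choose a maximal $r_0$-separated family $z_1,\ldots,z_p$ among the
peaks of all nonzero members of $\cE$. Every nonzero $V\in\cE$ has a peak
within distance $r_0$ of some $z_j$, and then $V(z_j)\ne0$. Thus
evaluation at $z_1,\ldots,z_p$ is injective on $\cE$, and
$\dim\cE\le2p$. The balls $B(z_j,r_0/2)$ are disjoint and lie in the
section of $\Omega$ over $\zeta$. If $v_d$ is the volume of the unit
ball, this section has volume at least
$\frac12(\dim\cE)\,v_d(r_0/2)^{2d}$.

\textit{Step 3.} Fix $z$. If $(\zeta,z)\in\Omega$, then
$2M\overline{(z-\zeta)}\in\Sigma_z$. So the section of $\Omega$ over $z$
is covered by $N$ balls of radius $210r_0$. It is empty unless
$z\in B(Rz_*,2\delta R)$. Fubini's theorem gives
\[
 \tfrac12(\dim\cE)(r_0/2)^{2d}(\delta R)^{2d}
 \le N(210r_0)^{2d}(2\delta R)^{2d},
\]
which is the assertion.
\end{proof}

Suppose that $V_1,V_2$ are localized at $(z,\lambda_1)$ and
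$(z,\lambda_2)$, with factors $g_1,g_2$, and that $V_1\overline{V_2}$ is
real on $\Lambda\cap\cC$. We then call $V_1,V_2$ an \emph{aligned pair at
$z$}. By \eqref{eq:schwarz}, the quotient $V_1/V_2$ has a holomorphic
logarithm $L$ on $B(z,r_0)$, and
\[
 |L(z+w)-L(z)-(\lambda_1-\lambda_2)\cdot w|
 =|\log g_1(w)-\log g_2(w)|\le1.
\]
Cauchy's estimates give
\begin{equation}\label{eq:gradL}
 |\nabla L(z)-(\lambda_1-\lambda_2)|\le20\sqrt M
\end{equation}
and, on $B(z,r_0/2)$,
\begin{equation}\label{eq:derL}
 |\nabla L|\le CMR,\qquad
 |\partial^\alpha L|\le C_\alpha M^{|\alpha|/2}\quad(|\alpha|\ge2).
\end{equation}
To cover $\Sigma_z$ for an aligned space, it is therefore enough to find
the possible values of $\nabla L(z)$ up to an error $\sqrt M$. This is
done in the next two sections.

\section{Power lattices with an arbitrary generating matrix}
\label{sec:power}

Here we treat the case in which all gaps of $\Lambda$ near $z$ are much
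smaller than $r_0$, and we prove Theorems~\ref{thm:order}
and~\ref{thm:power}.

\begin{lemma}\label{lem:small}
Let $0<\rho<2/\max_j\nu_j$ and $M=M_0R^{\rho-2}$, where $M_0>0$ is fixed.
For sufficiently large $R$, every aligned pair at a point $z$ has the
following properties.
\begin{enumerate}
\item[(i)] If no $\nu_j$ equals $1/2$ or $1$, then
$|\nabla L(z)|\le\sqrt M$.
\item[(ii)] If $\rho=2$, then $|\nabla L(z)-\nabla H_k(z)|\le\sqrt M$ for
some $k\in\cK(A,\bnu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants below are independent of $R$, of $z$ and of the pair. Let
$I$ be the cube with center $A^{-1}z$ and side $cM^{-1/2}$, where $c$ is
so small that $A(I)\subset B(z,r_0/2)$. Put
\[
 f(x)=\frac1\pi\Im L(Ax),\qquad h_j=R^{1-1/\nu_j},\qquad
 h=\max_jh_j,\qquad\varepsilon=h\sqrt M.
\]
By the choice of $\rho$, the number $\varepsilon$ is a constant times a
negative power of $R$. The function $f$ takes integer values at the
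nodes, that is, at the points of $I\cap\prod_j\Z^{\nu_j}$.

\textit{Step 1.} In the variables $s_j=x_j^{1/\nu_j}$, the nodes are the
integer points of a box, and
\[
 \frac{\rmd x_j}{\rmd s_j}\asymp h_j,\qquad
 \Bigl|\frac{\rmd^2x_j}{\rmd s_j^2}\Bigr|\le\frac{Ch_j^2}R.
\]
By \eqref{eq:derL}, the second derivatives of $f$ with respect to $s$ are
$O(\varepsilon^2)$. Its pure and mixed second differences at the nodes
are integers, so they vanish for large $R$. Thus $f$ is an affine
function of $s$ on the nodes. In other words, there are integers
$k_0,k_1,\ldots,k_n$ such that
\[
 u(x)=f(x)-k_0-\sum_{j=1}^nk_jx_j^{1/\nu_j}
\]
vanishes at all nodes. For $j\ge1$, the integer $k_j$ is a first
difference of $f$, and so
\begin{equation}\label{eq:kj}
 |k_j|\le CMRh_j=CMR^{2-1/\nu_j}.
\end{equation}
For $l\ge2$, the $l$th derivative of $k_jx_j^{1/\nu_j}$ is therefore
$O(MR^{2-l})=O(M^{l/2})$. Hence
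$|\partial^\alpha u|\le C_\alpha M^{|\alpha|/2}$ on $I$ for
$|\alpha|\ge2$.

\textit{Step 2.} Fix $N\ge2$. On the $j$th edge of $I$, the gaps between
consecutive points of $\Z^{\nu_j}$ are comparable to $h_j$, and the
number of these points tends to infinity. Lagrange interpolation at $N$
neighboring points shows that a smooth real function $\psi$ on this edge
satisfies
\[
 \sup|\psi|\le C_N\max_{\Z^{\nu_j}}|\psi|+C_Nh_j^N\sup|\psi^{(N)}|,
\]
where the maximum is over the points on the edge. Applying this in each
variable in turn gives $\sup_I|u|\le C_N\varepsilon^N$. On a subcube of
side $h$, the function $u$ differs by $O(\varepsilon^N)$ from its Taylor
polynomial of degree $N-1$ at any point of the subcube. Equivalence of
norms on polynomials now gives
$|\partial^\alpha u|\le C_Nh^{-|\alpha|}\varepsilon^N$ for $|\alpha|<N$.
Since $N$ is arbitrary,
\begin{equation}\label{eq:flat}
 \sup_I|\partial^\alpha u|=O(R^{-m})\qquad
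 \text{for every $\alpha$ and every $m$}.
\end{equation}

\textit{Step 3.} In the variables $x$, the Laplacian of $\C^d$ is
$\Delta=\sum g^{jl}\partial_j\partial_l$, where $(g^{jl})=(A^TA)^{-1}$.
Since $\Delta f=0$,
\[
 \partial_j\Delta u=-g^{jj}k_j\,\frac1{\nu_j}\Bigl(\frac1{\nu_j}-1\Bigr)
 \Bigl(\frac1{\nu_j}-2\Bigr)x_j^{1/\nu_j-3}.
\]
Here $g^{jj}>0$ and $k_j$ is an integer. By \eqref{eq:flat}, for large
$R$ we have $k_j=0$ unless $\nu_j\in\{1/2,1\}$. In case (i), it follows
that $f=k_0+u$. Then \eqref{eq:flat} and the Cauchy--Riemann equations
give the assertion.

In case (ii), all $\nu_j<1$. So $k=(k_1,\ldots,k_n)$ is supported where
$\nu_j=1/2$, and $f(x)=k_0+\sigma_k(Ax)+u(x)$. The real Hessian of
$\Im L$ anticommutes with $J$, and that of $\sigma_k$ is $2S_k$. Hence
$S_kJ+JS_k=O(R^{-1})$. By \eqref{eq:kj}, the vector $k$ lies in a finite
set independent of $R$. Therefore $k\in\cK(A,\bnu)$ for large $R$. Now
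$\Im(L-H_k)(Ax)=\pi(k_0+u(x))$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Choose $\rho<2/\nu$ larger than the orders of $F$ and $G$. If
$F\not\sim G$, Lemma~\ref{lem:powers} gives a space $\cE$ of dimension
$C_1+1$, aligned on $\Lambda\cap\cC$, whose members have $\rho$-type at
most $1$. Take $M=C_0R^{\rho-2}$ with $R$ large. By
Lemma~\ref{lem:small}(i) and \eqref{eq:gradL}, any two points of
$\Sigma_z$ are at distance at most $21\sqrt M$.
Lemma~\ref{lem:dimension} gives $\dim\cE\le C_1$, a contradiction.

For $d=1$, the number of points of $\Lambda$ in $B(0,t)$ is comparable to
$t^{2/\nu}$ for large $t$, so their convergence exponent is $2/\nu$. The
order of a canonical product equals the convergence exponent of its zeros
\cite[Theorem~2.6.5]{Boas1954}. Thus a nonzero function of order $2/\nu$
has the same modulus on $\Lambda$ as the zero function.
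\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
If $\nu<1$, the members of $\cF^2$ have order at most $2<2/\nu$, and
Theorem~\ref{thm:order} applies. For $\nu=1$ and $\nu>1$, use parts (i)
and (iv) of Lemma~\ref{lem:negative}.
\end{proof}

\section{Planar power lattices with distant rows}\label{sec:rows}

In this section $d=1$ and $\bnu=(\mu,\nu)$, where $0<\mu<1<\nu$ and
$\nu\notin\Z$. The disk $B(z,r_0)$ may now contain no point of $\Lambda$.
We must work on much larger disks, in which $V_1$ and $V_2$ can have many
zeros.

After a rotation, the columns of $A$ are $a$ and $b\gamma$, where
$\gamma=e^{\pm i\theta}$. Thus
\[
 \Lambda=\{x+y\gamma:\ x\in a\Z^\mu,\ y\in b\Z^\nu\}.
\]
In $B(Rz_*,3\delta R)$, the gaps within a row and between rows are
comparable to
\[
 h=a^{1/\mu}R^{1-1/\mu}\qquad\text{and}\qquad
 \ell=b^{1/\nu}R^{1-1/\nu},
\]
respectively. Put $D=\lfloor2\nu\rfloor!$.

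\begin{lemma}\label{lem:rows}
Fix $M\ge1$. There is $\varepsilon_0>0$, depending only on
$\mu,\nu,\gamma,z_*,\delta$ and $M$, with the following property. If $R$
is sufficiently large and $h\ell\le\varepsilon_0$, then every aligned
pair at a point $z$ satisfies
\[
 |L'(z)-D^{-1}H_k'(z)|\le\sqrt M\qquad\text{for some }k\in\cK(A,\bnu).
\]
\end{lemma}

\begin{proof}
The constants $c,C,T$, and those implied by $\asymp$, depend only on the
parameters listed in the lemma. The threshold for $R$ and the symbols
$O,o$, which refer to $R\to\infty$, may depend on $a,b$ as well. All
estimates are uniform in $z$ and in the pair. Put $\Theta=1/(h\ell)$. By
the choice of $\varepsilon_0$, we may assume that $\Theta$ exceeds any
given constant. Note that $h\to0$, that $\ell$ grows like a positive
power of $R$, and that $\ell=o(R)$.

Write $z=x+y\gamma$, so that $x,y\asymp R$. Put $\iota=\gamma-\bar\gamma$,
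$N=\lfloor2\nu\rfloor+2$, $m=\lceil(y/b)^{1/\nu}\rceil$, and
\[
 y_j=b(m+j)^\nu,\qquad\eta_j=y_j-y,\qquad0\le j\le N.
\]
Then $0\le\eta_j\le C\ell$ and $\eta_{j+1}-\eta_j\asymp\ell$. With
$\lambda=\lambda_1-\lambda_2$, set
\[
 Q(w)=\frac{V_1(z+w)}{V_2(z+w)}=Q(0)e^{\lambda w}\frac{g_1(w)}{g_2(w)}.
\]

For meromorphic functions on a disk, we write $\Psi_1\simeq\Psi_2$ if
\[
 |\Psi_1/\Psi_2-1|\le Ce^{-c\Theta\ell^2}\quad
 \text{outside a set of area at most }C\ell^2/\sqrt\Theta.
\]
Step 1 proves relations of this kind on $|\xi|\le T\ell$, for any fixed
$T\ge1$. In Steps 2 and 3 we multiply and divide a bounded number of
their translates. The translations are at most a constant times $\ell$,
with a constant independent of $T$. We fix $T$ so large that the
resulting relations hold on $|\xi|\le\ell$.

\textit{Step 1.} We compare $Q$ with its reflection in each row. Let
\[
 s(\xi)=\Bigl(\frac{x+\xi}a\Bigr)^{1/\mu},\qquad s_1=s'(0)\asymp1/h.
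\]
On $|\xi|\le21T\ell$ we have $s'=s_1(1+o(1))$. So $s$ is univalent there,
and $\Im s(\xi)=s_1(1+o(1))\Im\xi$. Let $p$ be an integer nearest to
$\Im\lambda/(\pi s_1)$. Then $|p|\le2|\lambda|/(\pi s_1)\le CRh$. The
function
\[
 \phi(\xi)=\xi\Im\lambda-\pi p\,s(\xi)
\]
is real for real $\xi$ and satisfies $|\phi'(0)|\le\pi s_1/2$ and
$|\phi''|\le C$. Hence
\begin{equation}\label{eq:phi}
 |\Im\phi(\xi)|\le\frac\pi2s_1|\Im\xi|+C\ell^2,\qquad|\xi|\le21T\ell.
\end{equation}
Let $c_j$ be the number of modulus one with the same argument as
$Q(0)e^{\lambda\eta_j\gamma}$, and put
\[
 G_j(\xi)=c_j\,g_1(\xi+\eta_j\gamma)\,g_2^*(\xi+\eta_j\bar\gamma),\qquad
 \Phi_j=e^{i\phi}G_j-e^{-i\phi}G_j^*.
\]
If $s(\xi)$ is an integer, then $\xi$ is real and
$z+\xi+\eta_j\gamma\in\Lambda\cap\cC$. In that case $e^{i\phi}G_j(\xi)$
is a real multiple of the value of $V_1\overline{V_2}$ at this node, so
$\Phi_j(\xi)=0$. Thus $\Phi_j/\sin\pi s$ is holomorphic.

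We have $|G_j|\le e^{C\ell^2}$, and $|\sin\pi s|\ge ce^{\pi|\Im s|}$ when
$\operatorname{dist}(s,\Z)\ge1/4$. Use \eqref{eq:phi}, and apply the
maximum principle on the small sets where
$\operatorname{dist}(s,\Z)<1/4$. This gives
\[
 \log\Bigl|\frac{\Phi_j}{\sin\pi s}\Bigr|\le C\ell^2-s_1|\Im\xi|,
 \qquad|\xi|\le20T\ell.
\]
The mean of $|\Im\xi|$ on the circle $|\xi|=20T\ell$ is $40T\ell/\pi$.
The Poisson kernel of this circle is at least $19/21$ at points of
modulus at most $T\ell$. Therefore, for $|\xi|\le T\ell$,
\[
 \log\Bigl|\frac{\Phi_j}{\sin\pi s}\Bigr|\le C\ell^2-11Ts_1\ell,\qquad
 \log|e^{i\phi}\sin\pi s|\le C\ell^2+5Ts_1\ell.
\]
Since $s_1\ell\asymp\Theta\ell^2$ and $\Theta$ is large, we obtain
\begin{equation}\label{eq:Gsmall}
 |e^{2i\phi}G_j-G_j^*|\le e^{-c\Theta\ell^2},\qquad|\xi|\le T\ell.
\end{equation}

Let $g$ be $g_1$ or $g_2$. As $g(0)=1$, the submean inequality on a disk
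$|w|\le C\ell$ gives $\int\log^-|g|\le\int\log^+|g|\le C\ell^4$. So
$|g|\ge e^{-\sqrt\Theta\ell^2}$ on this disk outside a set of area at
most $C\ell^2/\sqrt\Theta$. Dividing \eqref{eq:Gsmall} by $G_j^*$, we get
$e^{2i\phi}G_j\simeq G_j^*$. In terms of $Q$, this is
\begin{equation}\label{eq:reflect}
 Q(\xi+\eta_j\gamma)\simeq e^{2\pi ip\,s(\xi)}Q^*(\xi+\eta_j\bar\gamma),
 \qquad0\le j\le N.
\end{equation}
The integer $p$ is the same for all rows.

\textit{Step 2.} We show that $p=0$ unless $\mu=1/2$. If $\mu<1/2$, this
follows from $|p|\le CRh=o(1)$. Let $1/2<\mu<1$. Replacing $\xi$ by
$\xi+\iota\eta_l-\bar\gamma\eta_j$ in \eqref{eq:reflect} gives
\[
 Q(\xi+\iota\eta_l+\iota\eta_j)\simeq
 e^{2\pi ip\,s(\xi+\iota\eta_l-\bar\gamma\eta_j)}Q^*(\xi+\iota\eta_l).
\]
Multiply these relations for $(l,j)=(0,1),(1,2),(2,0)$, and divide by
those for the three reversed pairs. All values of $Q$ and $Q^*$ cancel.
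Hence $e^{2\pi i\chi}\simeq1$ on $|\xi|\le\ell$, where
\[
 \chi(\xi)=p\sum_{(l,j)}\bigl[s(\xi+\iota\eta_l-\bar\gamma\eta_j)
 -s(\xi+\iota\eta_j-\bar\gamma\eta_l)\bigr]
\]
and the sum runs over $(0,1),(1,2),(2,0)$. Direct expansion shows that
\[
 \sum_{(l,j)}\bigl[(\iota\eta_l-\bar\gamma\eta_j)^t
 -(\iota\eta_j-\bar\gamma\eta_l)^t\bigr]=
 \begin{cases}0,&t=0,1,2,\\3\iota\Pi,&t=3,\end{cases}
\]
where $\Pi=(\eta_1-\eta_0)(\eta_2-\eta_0)(\eta_2-\eta_1)\asymp\ell^3$.
Since $1<1/\mu<2$, we have $|s^{(4)}(0)|\asymp s_1R^{-3}$, whereas
$|s^{(5)}|\le Cs_1R^{-4}$. Taylor's formula gives
\[
 \chi'(\xi)=\tfrac12\,p\,\iota\Pi\,s^{(4)}(0)(1+o(1)),\qquad|\xi|\le\ell.
\]
Suppose that $p\ne0$. Then $\chi$ is univalent on this disk, and $|\chi'|$
lies between two fixed powers of $R$. In particular, the number of
integers within distance $1$ of the image is at most a fixed power of
$R$. By the change of variables formula, the set where
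$|e^{2\pi i\chi}-1|\le Ce^{-c\Theta\ell^2}$ has area $o(1)$. But for
large $\Theta$ this set occupies at least half of the disk. So $p=0$.

\textit{Step 3.} We produce small approximate periods. Put
$\alpha=p/a^2$. By Step 2, we have $p\,s(\xi)=\alpha(x+\xi)^2$ for every
$\mu$. Since $Rh=a^2$ when $\mu=1/2$, the number $\alpha$ lies in a
finite set independent of $R$. The quadratic form
$H(\zeta)=-\pi\alpha\bar\gamma\zeta^2/\Im\gamma$ satisfies
\begin{equation}\label{eq:H}
 \Im H(x'+y'\gamma)=\pi\alpha(x'^2-y'^2),\qquad x',y'\in\R.
\end{equation}
Let $W(w)=Q(w)e^{-H(z+w)}$. Then \eqref{eq:reflect} becomes
$W(\xi+\eta_j\gamma)\simeq e^{2\pi i\alpha y_j^2}W^*(\xi+\eta_j\bar\gamma)$,
or
\[
 W(\xi+\iota\eta_j)\simeq e^{2\pi i\alpha y_j^2}W^*(\xi).
\]
Eliminating $W^*$ and translating, we find
\[
 W(\xi+\iota(y_j-y_0))\simeq e^{2\pi i\alpha(y_j^2-y_0^2)}W(\xi).
\]
For integers $l$ with $2\nu\le l\le N$, consider the differences
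\[
 u_l=\sum_{j=0}^l(-1)^{l-j}\binom lj(y_j-y_0),\qquad
 v_l=\sum_{j=0}^l(-1)^{l-j}\binom lj(y_j^2-y_0^2).
\]
Composing the preceding translations and their inverses gives
\begin{equation}\label{eq:period}
 W(\xi+\iota u_l)\simeq e^{2\pi i\alpha v_l}W(\xi),\qquad|\xi|\le\ell.
\end{equation}
Write $(t)_l=t(t-1)\cdots(t-l+1)$. By the mean value theorem for finite
differences,
\begin{equation}\label{eq:uv}
 u_l=(\nu)_l\,y\,m^{-l}(1+o(1)),\qquad
 v_l=(2\nu)_l\,y^2m^{-l}(1+o(1)).
\end{equation}
Since $\nu\notin\Z$, the number $|u_l|$ is of exact order $R^{1-l/\nu}$.
In particular $u_l=O(1/R)$. Also $v_l=O(R^{2-l/\nu})$.

\textit{Step 4.} We evaluate \eqref{eq:period} at $\xi=0$, which might
lie in the exceptional set. We have $W=e^Pg_1/g_2$, where $P$ is a
polynomial with $P'=O(R)$ on $|w|\le2\ell$. So
$P(\xi+\iota u_l)-P(\xi)=O(1)$, and the function
\[
 \Psi(\xi)=g_1(\xi)g_2(\xi+\iota u_l)
 \Bigl(e^{-2\pi i\alpha v_l}\frac{W(\xi+\iota u_l)}{W(\xi)}-1\Bigr)
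\]
is holomorphic and bounded by $e^{C\ell^2}$ on $|\xi|\le\ell$. By
\eqref{eq:period}, it is bounded by $e^{C\ell^2-c\Theta\ell^2}$ on at
least half of this disk. For large $\Theta$, the submean inequality gives
$|\Psi(0)|\le e^{-\ell^2}=o(u_l^2)$.

Put $\beta=L'(z)-H'(z)$. By \eqref{eq:derL}, we have $\beta=O(R)$, and
$(L-H)''=O(1)$ on $B(z,r_0/2)$. Taking logarithms in the estimate for
$\Psi(0)$, and using \eqref{eq:schwarz}, we obtain
\begin{equation}\label{eq:congruence}
 \iota\beta u_l-2\pi i\alpha v_l\in2\pi i\Z+O(u_l^2),
 \qquad2\nu\le l\le N.
\end{equation}
For $l=N-1$ and $l=N$ we have $l>2\nu$, so the left side is $o(1)$ and
the integer is zero. Thus
\begin{equation}\label{eq:beta}
 \iota\beta=2\pi i\alpha\,v_l/u_l+o(1),\qquad l=N-1,N.
\end{equation}

Suppose first that $2\nu\notin\Z$. By \eqref{eq:uv}, the quotient
$v_l/(yu_l)$ tends to $(2\nu)_l/(\nu)_l$. The limits for $l=N$ and
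$l=N-1$ are nonzero, and their ratio is $(2\nu-N+1)/(\nu-N+1)\ne1$. Hence
\eqref{eq:beta} forces $\alpha y=o(1)$. So $\alpha=0$ and $\beta=o(1)$,
and the lemma holds with $k=0$.

Suppose now that $2\nu\in\Z$. Then $v_N=0$, so again $\beta=o(1)$.
Moreover $v_{2\nu}=Db^2$, and \eqref{eq:congruence} with $l=2\nu$ gives
$D\alpha b^2\in\Z+o(1)$. As $\alpha$ lies in a fixed finite set,
$D\alpha b^2$ is an integer for large $R$. Put $k=(Dp,-D\alpha b^2)$. By
\eqref{eq:H}, we have $k\in\cK(A)$ and $H_k=DH$. By Step 2, $k=0$ unless
$\mu=1/2$. Hence $k\in\cK(A,\bnu)$, and the proof is complete.
\end{proof}

\section{Square-root lattices and the ambiguities}\label{sec:root}

We now prove Theorem~\ref{thm:structure} and deduce the remaining
results. Write $\cK=\cK(A,\bnu)$, let $k^1,\ldots,k^r$ be the basis from
Lemma~\ref{lem:basis}, and put $\bH=(H_{k^1},\ldots,H_{k^r})$. By that
lemma, $\bH:\C^d\to\C^r$ is onto and all its fibers have dimension $d-r$.
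Exponentials, powers and products of vectors are taken coordinatewise.

\begin{lemma}\label{lem:growth}
Let $\bnu$ be admissible. There is a constant $C$ such that
$\dim\cE\le C\tau^r$ whenever $\tau\ge1$, $\cE$ is aligned on
$\Lambda\cap\cC$, and the members of $\cE$ have $2$-type at most $\tau$.
\end{lemma}

\begin{proof}
We may assume that $\cE$ is finite-dimensional. Take $M=C_0\tau$ and $R$
large. If all $\nu_j<1$, we use Lemma~\ref{lem:small}(ii) and put $D=1$.
Otherwise we order the two columns so that $\nu_1<1<\nu_2$. Then
$h\ell\to0$, and we use Lemma~\ref{lem:rows}. Fix $\lambda_2\in\Sigma_z$.
By \eqref{eq:gradL}, every $\lambda_1\in\Sigma_z$ satisfies
\[
 |\lambda_1-\lambda_2-D^{-1}\nabla H_k(z)|\le21\sqrt M
\]
for some $k\in\cK$. Differentiating \eqref{eq:Hk} gives
$|\nabla H_k(z)|\ge cR|k|$, while $|\lambda_1-\lambda_2|\le2MR$. So
$|k|\le CM$ with $C$ independent of $M$. At most $C'M^r$ elements of
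$\cK$ satisfy this bound, and Lemma~\ref{lem:dimension} applies.
\end{proof}

The next lemma is a variant, for quadratic exponents, of a classical
theorem of Ritt \cite{Ritt1929} on algebraic combinations of
exponentials. We give a direct proof.

\begin{lemma}\label{lem:rational}
Let $Q=V/U$, where $U,V$ are entire and $U\not\equiv0$. Suppose that
$P(e^{\bH},Q)=0$ for a nonzero polynomial $P$. Then $Q=\cR(e^{\bH/m})$
for some integer $m\ge1$ and some rational function $\cR$ of $r$
variables.
\end{lemma}

\begin{proof}
If $r=0$, then $Q$ is constant. Let $r\ge1$, and let $p_0$ be the leading
coefficient of $P$ with respect to its last variable. Choose a point
$z_0$ at which $U$, $p_0(e^{\bH})$ and all $H_{k^j}$ are nonzero. Near
$z_0$, the map $\bH$ is a submersion and $Q$ takes finitely many values
on each fiber. So $Q=\psi\circ\bH$ near $z_0$ for a holomorphic germ
$\psi$. In the coordinates of Lemma~\ref{lem:basis}, define
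\[
 q(w)=Q(z_0^0,w_1v^1,\ldots,w_rv^r),\qquad
 v^j=z_0^j\big/\sqrt{H_{k^j}(z_0)}.
\]
This function is meromorphic on $\C^r$, satisfies $P(e^{w^2},q(w))=0$,
and equals $\psi(w^2)$ on an open set. Decompose it by parity in each
variable:
\[
 q(w)=\sum_{\epsilon\in\{0,1\}^r}
 w_1^{\epsilon_1}\cdots w_r^{\epsilon_r}\,\psi_\epsilon(w^2),
\]
with $\psi_\epsilon$ meromorphic on $\C^r$. Each summand is a linear
combination of the functions $q(\pm w_1,\ldots,\pm w_r)$, so it is
algebraic over $\C(e^{w^2})$. Hence $\psi_0(\zeta)$ and the functions
\[
 \chi_\epsilon(\zeta)=
 \zeta_1^{\epsilon_1}\cdots\zeta_r^{\epsilon_r}\,\psi_\epsilon(\zeta)^2
\]
are algebraic over $\C(e^\zeta)$. The translates of such a function by
$2\pi i\Z^r$ are roots of one polynomial, so there are finitely many of
them. Thus all these functions are periodic with respect to $2\pi im\Z^r$
for some $m\ge1$.

If $\epsilon_j=1$ and $\psi_\epsilon\not\equiv0$, then $\chi_\epsilon$
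has odd order along $\zeta_j=0$ and even order along $\zeta_j=2\pi im$.
This contradicts periodicity. So $q(w)=\psi_0(w^2)$, and
$Q=\psi_0\circ\bH$ by the identity theorem. Write
$\psi_0(\zeta)=\cR(e^{\zeta/m})$, with $\cR$ meromorphic on
$(\C\setminus\{0\})^r$. Then $p_0(t^m)\cR(t)$ satisfies a monic equation
whose coefficients are polynomials in $t$. It is therefore bounded by
$C(1+|t|)^C$ wherever it is holomorphic. By the theorems of Riemann and
Liouville, it is a polynomial.
\end{proof}

The last lemma gives the sharp constant. Its final step is the
Phragm\'en--Lindel\"of argument of \cite[Lemma~4.6]{CLS}. We use the fact
that exponentials of distinct quadratic forms are linearly independent,
as restriction to a generic complex line shows.

\begin{lemma}\label{lem:sharp}
Let $\mathcal N$ be a finite set of complex quadratic forms on $\C^d$,
let $c_H\ne0$ for $H\in\mathcal N$, and let $E\not\equiv0$ be entire. If
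\[
 F=E\sum_{H\in\mathcal N}c_He^H
\]
belongs to $\cF^2$, then $\|H-H'\|<\pi$ for all $H,H'\in\mathcal N$.
\end{lemma}

\begin{proof}
Let $2\beta=\|H_+-H_-\|$ be the diameter of $\mathcal N$, where
$H_\pm\in\mathcal N$, and suppose that $\beta\ge\pi/2$. Absorbing
$e^{(H_++H_-)/2}$ into $E$, we may assume that $H_-=-H_+$. After a
unitary change of variables, $H_+(1,0,\ldots,0)=\beta$. Write
$z=(w,z')\in\C\times\C^{d-1}$ and
\[
 H(z)=\alpha_Hw^2+w\,l_H(z')+q_H(z'),\qquad H\in\mathcal N.
\]
Since $|\alpha_H-\beta|\le2\beta$ and $|\alpha_H+\beta|\le2\beta$, either
$\alpha_H=\pm\beta$ or $|\Re\alpha_H|<\beta$.

If the modulus of a quadratic form on the unit sphere is largest at
$(1,0,\ldots,0)$, then the form has no term linear in $z'$. Apply this
first to $H_\pm$, and then to $H-H_\mp$ when $\alpha_H=\pm\beta$. It
follows that $l_H=0$ whenever $\alpha_H=\pm\beta$. Hence
\begin{equation}\label{eq:split}
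 \sum_Hc_He^{H(z)}=c_+(z')e^{\beta w^2}+c_-(z')e^{-\beta w^2}
 +\sum_{|\Re\alpha_H|<\beta}c_He^{H(z)},
\end{equation}
where $c_\pm=\sum_{\alpha_H=\pm\beta}c_He^{q_H}\not\equiv0$. Fix $z'$
such that $c_+(z')c_-(z')\ne0$ and $E_1(w)=E(w,z')$ is not identically
zero. The entire function $E_1$ is a quotient of entire functions of
order at most two, so it has order at most two.

There is $0<\eta_0<\pi/4$ such that, for large $w$ within angle $\eta_0$
of a coordinate axis, one of the first two terms in \eqref{eq:split}
dominates. There the sum has modulus at least $ce^{\beta|\Re w^2|}$. By
\eqref{eq:fock}, $E_1$ tends to zero along the real axis, and
\[
 |E_1(w)|\le C\exp\Bigl(\frac\pi2\bigl(|w|^2-|\Re w^2|\bigr)\Bigr)
\]
for all $w$ within angle $\eta_0$ of an axis. Let $0<\eta<\eta_0$. On the
sides of the sector $\eta\le\arg w\le\pi/2-\eta$ we have
$|w|^2-|\Re w^2|=\tan\eta\,\Im w^2$. The opening is less than $\pi/2$, so
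the Phragm\'en--Lindel\"of principle gives
\[
 \bigl|E_1(w)e^{i\pi w^2(\tan\eta)/2}\bigr|\le C
\]
in the sector. Letting $\eta\to0$, we get $|E_1|\le C$ in the first
quadrant. The other quadrants are treated in the same way. So $E_1$ is
constant, and hence zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The functions $e^{H_k}$, $k\in\cK$, are real on $\Lambda$. So
\eqref{eq:structure} implies $|F|=|G|$ on $\Lambda$. Conversely, assume
that $|F|=|G|$ on $\Lambda\cap\cC$, and write $F=U+iV$, $G=U-iV$. If
$U\equiv0$, then \eqref{eq:structure} holds with $E=V$ and the single
coefficient $c_0=i$. Let $U\not\equiv0$ and $Q=V/U$.

\textit{Step 1.} For $N\ge1$, consider the $(N+1)^{r+1}$ functions
\[
 U^{N-j}V^je^{l\cdot\bH},\qquad0\le j\le N,\quad l\in\{0,\ldots,N\}^r.
\]
Their real span is aligned on $\Lambda\cap\cC$, and their $2$-types are
$O(N)$. By Lemma~\ref{lem:growth}, the span has dimension $O(N^r)$. So
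the functions are linearly dependent for large $N$.
Lemma~\ref{lem:rational} gives $Q=\cR(e^{\bH/m})$, where $\cR=R_1/R_0$
with polynomials $R_0,R_1$.

\textit{Step 2.} We show that $\cR(t)$ is a real rational function of
$t^m$. For $v\in\Z^n$, let $\Lambda_v$ consist of the points
$A(s_1^{\nu_1},\ldots,s_n^{\nu_n})\in\cC$ with positive integers
$s_j\equiv v_j\pmod m$. No nonzero entire function of finite quadratic
type vanishes on $\Lambda_v$. For $d=1$ this follows from Jensen's
formula, since $\Lambda_v$ has at least $cR^{1/\nu_1+1/\nu_2}$ points in
$B(0,R)$ for large $R$. If all $\nu_j<1$, then by
Lemma~\ref{lem:dimension} and \eqref{eq:schwarz} the function has no zero
in some ball of fixed radius inside $B(Rz_*,3\delta R)$. For large $R$
this ball meets $\Lambda_v$.

Put $\vartheta_v=(e^{-2\pi i\,k^j\cdot v/m})_{j=1}^r$. On $\Lambda_v$ we
have $\sigma_{k^j}\equiv k^j\cdot v\pmod m$. So $t=e^{\bH/m}$ satisfies
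$\bar t=\vartheta_vt$ there. At the points of $\Lambda_v$ where $U\ne0$,
the value of $Q$ is real and $R_1(t)=QR_0(t)$, so
$R_1(t)\overline{R_0(t)}$ is real. Thus the entire function
\[
 U\bigl(R_1(t)R_0^*(\vartheta_vt)-R_0(t)R_1^*(\vartheta_vt)\bigr),
 \qquad t=e^{\bH/m},
\]
vanishes on $\Lambda_v$, and hence identically. Therefore
$\cR(t)=\cR^*(\vartheta_vt)$ for every $v$. Taking $v=0$ shows that $\cR$
has real coefficients, and then $\cR(t)=\cR(\vartheta_vt)$ for every $v$.
The vectors $k^j$ are primitive and have disjoint supports, so
$\vartheta_v$ runs through all $r$-tuples of $m$th roots of unity. This
proves the claim.

\textit{Step 3.} We can now write $Q=P_1(e^{\bH})/P_0(e^{\bH})$ with
coprime real polynomials $P_0,P_1$. Their common zero set in $\C^r$ is
empty or has codimension at least two. The same holds for its preimage
under $e^{\bH}$, because the nonempty fibers have dimension $d-r$. The
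function
\[
 E=U/P_0(e^{\bH})
\]
equals $V/P_1(e^{\bH})$ where $P_1(e^{\bH})\ne0$. So it is holomorphic
off that preimage, and hence entire. Thus $F=E\,(P_0+iP_1)(e^{\bH})$ and
$G=E\,(P_0-iP_1)(e^{\bH})$. This proves (i).

The condition in (ii) is necessary by Lemma~\ref{lem:negative}(ii).
Conversely, suppose that $F,G\in\cF^2$ have equal moduli on
$\Lambda\cap\cC$ and $F\not\sim G$. In \eqref{eq:structure} we must then
have $E\not\equiv0$ and $c_kc_{k'}\ne0$ for two distinct $k,k'\in\cK$.
Lemma~\ref{lem:sharp} and \eqref{eq:norm} give $\|S_{k-k'}\|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Apply Theorem~\ref{thm:structure}(ii) with $\cC=\C^d$ and all
$\nu_j=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
A symmetric $2\times2$ matrix anticommutes with $J$ exactly when its
trace is zero, and
\[
 \operatorname{tr}S_k=\frac{k_1b^2+k_2a^2}{a^2b^2\sin^2\theta}.
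\]
So $\cK(A)=\{0\}$ if $a^2/b^2$ is irrational. If
$(a^2,b^2)=(\kappa p,\kappa q)$ with $p,q$ coprime, then $\cK(A)$ is
generated by $k=(p,-q)$, and
$\|S_k\|^2=|\det S_k|=(\kappa\sin\theta)^{-2}$. This proves (i).

For (ii), let $k\in\cK(A)$ and $\|S_k\|<1$. If the $j$th column $e_j$ of
$A$ has length at most one, then $|k_j|=|\sigma_k(e_j)|<1$. Hence
$k_j=0$, $S_ke_j=0$ and $S_kJe_j=0$. The hypothesis gives $S_k=0$, so
$k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The number of points of $\Lambda$ in $B(0,t)$ is at most
\[
 \Bigl(1+2\Bigl(\frac t{a\sin\theta}\Bigr)^{1/\mu}\Bigr)
 \Bigl(1+2\Bigl(\frac t{b\sin\theta}\Bigr)^{1/\nu}\Bigr).
\]
So parts (i) and (iii) of Lemma~\ref{lem:negative} give assertion (i) and
the negative statement in (iii).

In case (ii), the pair $\bnu=(\mu,\nu)$ is admissible and $\mu<1$. By the
preceding proof, both entries of a nonzero element of $\cK(A)$ are
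nonzero. Thus $\cK(A,\bnu)=\cK(A)$ if $\mu=1/2$ and $2\nu\in\Z$, and
$\cK(A,\bnu)=\{0\}$ otherwise. The assertion follows from
Theorem~\ref{thm:structure}(ii) and the value of $\|S_k\|$ found above.

In case (iii), we have $1/2<\mu<1<\nu$, $\cK(A,\bnu)=\{0\}$, and
$h\ell=a^{1/\mu}b^{1/\nu}$ for all $R$. Rotate as in
Section~\ref{sec:rows}, which preserves $\cF^2$, and choose $z_*,\delta$
depending only on $\gamma=e^{\pm i\theta}$. Put $\tau=C_1\pi/2$ and
$M=C_0\tau$. Let $\varepsilon_0$ be the smaller of the two numbers given
by Lemma~\ref{lem:rows} for the two signs. It depends only on $\mu$ and
$\theta$. Suppose that $a^{1/\mu}b^{1/\nu}\le\varepsilon_0$ and that
$\Lambda$ does not do Gabor phase retrieval. Lemma~\ref{lem:powers} gives
an aligned space $\cE$ of dimension $C_1+1$ whose members have $2$-type
at most $\tau$. By Lemma~\ref{lem:rows} and \eqref{eq:gradL}, for large
$R$ each $\Sigma_z$ lies in one closed ball of radius $21\sqrt M$. Then
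Lemma~\ref{lem:dimension} gives $\dim\cE\le C_1$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW2022}
R.~Alaifari and M.~Wellershoff.
\newblock Phase retrieval from sampled {G}abor transform magnitudes:
counterexamples.
\newblock {\em J. Fourier Anal. Appl.}, 28(1):Paper No. 9, 2022.

\bibitem{Boas1954}
R.~P. Boas, Jr.
\newblock {\em Entire functions}.
\newblock Academic Press, New York, 1954.

\bibitem{CC1995}
L.~A. Caffarelli and X.~Cabr\'e.
\newblock {\em Fully nonlinear elliptic equations}.
\newblock American Mathematical Society, Providence, RI, 1995.

\bibitem{CLS}
T.~Chen, H.~Lu, and W.~Sun.
\newblock Sampling density for {G}abor phase retrieval.
\newblock arXiv:2511.13500.

\bibitem{DGLT2026}
J.~de Dios Pont, J.~Greilhuber, L.~Liehr, and M.~A. Taylor.
\newblock Phase retrieval from a uniformly discrete point set.
\newblock arXiv:2609.28341, 2026.

\bibitem{Groechenig2001}
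K.~Gr\"ochenig.
\newblock {\em Foundations of time-frequency analysis}.
\newblock Birkh\"auser, Boston, MA, 2001.

\bibitem{GL2022}
P.~Grohs and L.~Liehr.
\newblock On foundational discretization barriers in {STFT} phase
retrieval.
\newblock {\em J. Fourier Anal. Appl.}, 28(2):Paper No. 39, 2022.

\bibitem{GL2025}
P.~Grohs and L.~Liehr.
\newblock Phaseless sampling on square-root lattices.
\newblock {\em Found. Comput. Math.}, 25(2):351--374, 2025.

\bibitem{GLR2025b}
P.~Grohs, L.~Liehr, and M.~Rathmair.
\newblock Multi-window {STFT} phase retrieval: lattice uniqueness.
\newblock {\em J. Funct. Anal.}, 288(3):Paper No. 110733, 2025.

\bibitem{GLR2025a}
P.~Grohs, L.~Liehr, and M.~Rathmair.
\newblock Phase retrieval in {F}ock space and perturbation of {L}iouville
sets.
\newblock {\em Rev. Mat. Iberoam.}, 41(3):969--1008, 2025.

\bibitem{Liehr2024}
L.~Liehr.
\newblock Arithmetic progressions and holomorphic phase retrieval.
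\newblock {\em Bull. Lond. Math. Soc.}, 56(11):3316--3330, 2024.

\bibitem{Ritt1929}
J.~F. Ritt.
\newblock Algebraic combinations of exponentials.
\newblock {\em Trans. Amer. Math. Soc.}, 31(4):654--679, 1929.

\bibitem{Siegel1955}
C.~L. Siegel.
\newblock Meromorphe {F}unktionen auf kompakten analytischen
{M}annigfaltigkeiten.
\newblock {\em Nachr. Akad. Wiss. G\"ottingen Math.-Phys. Kl. IIa},
pages 71--77, 1955.

\bibitem{SunZhou2026}
W.~Sun and M.~Zhou.
\newblock Sampling density for multi-window {STFT} phase retrieval.
\newblock arXiv:2611.04877, 2026.

\bibitem{Wellershoff2024}
M.~Wellershoff.
\newblock Phase retrieval of entire functions and its implications for
{G}abor phase retrieval.
\newblock {\em J. Funct. Anal.}, 286(11):Paper No. 110403, 2024.

\end{thebibliography}
\end{document}
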